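# The Cost of Hidden Preferences in Random Incentive Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reddi and Brunskill evaluated their algorithms for Incentive Decision Processes (IDPs) on a family of random instances, with a uniform prior over monotone thresholds and action costs $(n/N)^\eta$. We ask how much an optimal principal loses on this family by not knowing the thresholds. With $N$ actions and $N$ incentives, their bound is $O(N)$. We show that the long-run loss has a phase transition: it is asymptotic to $\ln N/\ln(1/\eta)$ for $\eta<1$, asymptotic to $\sqrt{\pi N}$ for $\eta=1$, and of order $N^{1/3}$ for $\eta>1$. At $\eta=1$ we find the loss, with its leading constant, for every horizon $H\gg\sqrt N$. Explicit policies attain these rates without belief updates. In contrast, the SEQ-MDP approximation loses $\Theta(N)$.

## 1 Introduction

Suppose an employer pays for an employee's commute, and each day may offer a bonus for one of several cheaper ways to travel. A bonus that is slightly too large wastes a little money. A bonus that is slightly too small is refused, and the whole day's saving is lost. How much does it cost the employer to find the best offer?

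Reddi and Brunskill [9] model such problems as IDPs. Their exact planner takes exponential time, so they propose an approximation, the SEQ-MDP, which learns the agent's thresholds one action at a time. On small random instances it is nearly optimal, and the results are similar for cost exponents $\eta$ between $0.75$ and $1.25$.

We study the same instances at large size, where both observations change. A uniformly random monotone threshold vector is a random lattice path. When costs are linear, the best offer is the lowest point of this path. An accepted offer bounds the path from above and is nearly free. A rejected offer bounds it from below and costs about one unit. The principal must therefore decide how densely to place rejections in order to rule out a hidden dip.

Theorem 5.1 solves this problem with one formula. The loss is of order $\ln^2N$ at polynomial horizons, and reaches order $\sqrt N$ only when $\ln H$ reaches order $\sqrt N$. Theorems 6.2 and 6.3 treat concave and convex costs. Theorem 7.1 shows that the SEQ-MDP has linear loss in all three cases.

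## 2 Background

We write $c,C$ for positive constants that may change from line to line. A *bridge* is a uniformly random $\pm1$ path with prescribed length and endpoints. Let
$$I(x)=\tfrac12\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}.$$
Put $J(x,T)=T\,I(x/T)$ for $0\le x\le T$, and $J(x,T)=\infty$ for $x>T$. The series shows that, for $\theta\ge1$,
$$J(x,T)\ge \frac{x^2}{2T},\qquad J(\theta x,T)\ge\theta^2J(x,T),\qquad J(x,T/\theta)\ge\theta J(x,T).\tag{1}$$

**Lemma 2.1.** *Take a bridge of length $T$ whose endpoints differ by $D\ge0$. Let $p$ be the probability that it reaches an integer depth $h\ge1$ below its lower endpoint. Then*
$$1-p\le 2h(h+D)/T,\qquad e^{-J(D+2h+1,\,T+1)}\le p\le e^{-J(2h-2,\,T+1)}.$$

*Proof.* The reflection principle gives
$$p=\prod_{i=1}^h\Big(\frac{1-x_i}{1+x_i}\Big)_+,\qquad x_i=\frac{D+2i-1}{T+1}.$$
Each factor is at least $1-2x_i$, which proves the first bound. Each nonzero factor equals $e^{-2I'(x_i)}$. Comparing $\sum_i I'(x_i)$ with integrals of the increasing function $I'$ proves the others. □

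From now on $W$ is a bridge of length $M=2N-1$ from $0$ to $1$. Let $\mu=\min W$. The *height* of position $j$ is $h_j=W_j-\mu$, and $R=\max_jh_j$. Let $\mathrm{osc}_j(u)=\max_{|i-j|\le u}|W_i-W_j|$.

By Stirling's formula, the law of any $3M/4$ or fewer steps is at most $C$ times that of independent fair steps. Hoeffding's maximal inequality, applied to each half of $W$, gives
$$P(\mathrm{osc}_j(u)\ge x)\le Ce^{-cx^2/u},\qquad P(R\ge x)\le Ce^{-cx^2/N}.\tag{2}$$

**Lemma 2.2.** *Let $0\le j,j'<M$.*

*(a) We have $h_j\in\{Y_j,Y_j+1\}$, where $Y_j$ has the law of $-\mu$. Also $M\,P(-\mu=h)\le4(h+1)e^{-h^2/N}$, and the ratio of the two sides tends to 1 uniformly over integers $0\le h\le N^{0.6}$.*

*(b) If $h,u\ge1$ and $0\le x\le h$, then $P(h_j\le h,\ \mathrm{osc}_j(u)\ge x)\le C(h^2/N)e^{-cx^2/u}$.*

*(c) If $h\ge1$ and $j,j'$ are at distance $t\ge1$ modulo $M$, then $P(h_j\le h,\ h_{j'}\le h)\le C(h^2/N)\min\{1,(h^2/t)^{3/2}\}$.*

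*Proof.* (a) Rotate the steps cyclically to start at $j$. The new path $W'$ has the law of $W$, and we take $Y_j=-\min W'$. The product formula above gives
$$P(-\mu=h)=\frac{2(h+1)}{N+h+1}\prod_{i=1}^h\frac{N-i}{N+i},$$
which implies both estimates.

(b) If $h^2\ge N/8$, use (2). If $u\ge h^2$, use (a). Otherwise condition on the first and last $u$ steps of $W'$. Let $X\ge\mathrm{osc}_j(u)$ be their largest displacement from the respective ends of $W'$; it obeys the first bound in (2). The middle part must stay at or above $-h$, which has probability at most $C(h+X)^2/N$ by Lemma 2.1. Cauchy–Schwarz finishes the proof.

(c) Rotate so that the two positions become $0$ and $t$. We need $|W'_t|\le h+1$, which has probability at most $Ch/\sqrt t$. Given $W'_t$, the two arcs are independent. They stay at or above $-h$ with probabilities at most $Ch^2/t$ and $Ch^2/N$. □

We also use the FKG inequality [3]: under the uniform measure on a finite distributive lattice, any two decreasing events are nonnegatively correlated. Paths with fixed endpoints form such a lattice under pointwise minimum and maximum.

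## 3 Related Work

The closest work is [9], whose Theorem 6.2 is proved with a policy that loses $O(N)$ on our instances. Scheid et al. [10] learn each threshold by binary search, at cost $O(N\log H)$, in a model where the principal's rewards are also unknown. For a single threshold, Kleinberg and Leighton [6] obtain worst-case regret $\Theta(\log\log H)$. We borrow their idea of approaching a threshold from the accepted side. None of these analyses uses the prior.

Odlyzko [8] showed that finding the maximum of an $n$-step random walk with certainty takes $(c_0+o(1))\sqrt n$ evaluations on average, for a constant $c_0$. Chassaing, Marckert and Yor [2] found the limit law of this cost. Our value $\sqrt{\pi N}$ is a bridge analogue of that result, and the plan of first locating the extremum and then sweeping is Odlyzko's. For Brownian motion, Calvin et al. [1] beat every polynomial rate, and Grill et al. [4] reach accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ evaluations. Lemma 5.4 is a breadth-first version of the latter method.

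These search problems charge for every observation. Our lower bounds must hold when the principal also has an unlimited supply of nearly free acceptances. We also determine the whole transition from approximate search to certainty, which depends on the rate function $I$ and is lost in a Brownian approximation.

For convex costs we use optimistic branch and bound, as in Munos [7]. The cube-root scale is familiar from Brownian motion with parabolic drift [5].

## 4 Random Incentive Decision Process Model

We take the instances of [9, Section 7], with the number of incentives $K$ equal to the number of alternate actions $N$. Action $n$ costs the principal $c_n=(n/N)^\eta$, incentive $k$ is worth $k/N$, and the default action costs $2$. The hidden thresholds are uniform over integer sequences
$$N\ge\tau_1\ge\dots\ge\tau_N\ge1.$$
At each step the principal makes an offer $(n,k)\in\{1,\dots,N\}^2$. If $k\ge\tau_n$, the agent accepts and the principal pays $c_n+k/N$. Otherwise the principal pays $2$.

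An informed principal would pay $v=\min_n(c_n+\tau_n/N)$ per step. The *regret* of a step is its cost minus $v$, which lies in $[0,2]$. Let $\rho_\eta(N,H)$ be the least expected total regret over $H$ steps, so that the optimal value of the IDP is $H\,Ev+\rho_\eta(N,H)$. It suffices to consider deterministic policies. The increasing limit $\rho_\eta(N,\infty)$ is finite, since the principal can try every offer once.

Give the offer $(n,k)$ the *position* $j=N-1+n-k$ and the *level* $y=n+k-N-1$.

**Lemma 4.1.** *The thresholds correspond bijectively to the bridge $W$, in such a way that an offer is accepted exactly when $W_j\le y$.*

*Proof.* Set $\tau_0=N$ and $\tau_{N+1}=1$. Walk from $(1,N)$ to $(N+1,1)$ by descending each column $n$ to $\tau_n$ and then stepping right. In the coordinates $(j,y)$ this is a $\pm1$ path from $(0,0)$ to $(M,1)$, and every such path arises once. A point $(n,k)$ on the walk has $\tau_n\le k\le\tau_{n-1}$. Hence an offer $(n+i,k+i)$ is accepted exactly when $i\ge0$. □

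Each question "is $W_j\le y$?" either has a forced answer or is settled by one offer at position $j$ and level at most $y$. Points of $W$ at level at most $0$ are valid offers. When $\eta=1$, an acceptance has regret $(y-\mu)/N$ and a rejection has regret $1-(\mu+1)/N$.

## 5 IDPs with Linear Costs

For $z>0$ let $g(z)$ be the largest $x\in(0,\frac12]$ with $I(2x)/x\le z$. Put $g(z)=0$ for $z\le0$. Thus $g(z)\sim z/2$ as $z\downarrow0$, and $g(z)=\frac12$ for $z\ge2\ln2$.

**Theorem 5.1.** *If $N\to\infty$ and $H/\sqrt N\to\infty$, with $H=\infty$ allowed, then*
$$\rho_1(N,H)\sim\Phi:=4\int_1^\infty e^{-h^2/N}\,g\Big(\frac{\ln(Hh/N)}{h}\Big)\,dh .$$

Evaluating the integral gives the following special cases.

| Horizon $H$ | Asymptotic value of $\rho_1(N,H)$ |
|---|---|
| $N^a$, $\frac12<a\le1$ | $(a-\frac12)^2\ln^2N$ |
| $N^a$, $a\ge1$ | $(a-\frac34)\ln^2N$ |
| $\exp(N^b)$, $0<b<\frac12$ | $(1-2b)N^b\ln N$ |
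| $\exp(\theta\sqrt N)$, $\theta>0$ | $4\sqrt N\int_0^\infty e^{-x^2}g(\theta/x)\,dx$ |
| $\ln H\gg\sqrt N$ | $\sqrt{\pi N}$ |

We may assume that $H$ is finite, since $H=\infty$ follows by letting $H$ grow fast enough. Fix $\varepsilon\in(0,1/20)$, then a sufficiently large $B\ge2/\varepsilon$, and then take $N$ large. Constants in $O(\varepsilon)$ are absolute, while those in $O(1)$ may depend on $\varepsilon$ and $B$. Define
$$\lambda=H/N,\qquad L(h)=\ln(\lambda h),\qquad h_*=B\max\{1,1/\lambda\}.$$
For $h\ge h_*$, let
$$s(h)=\min\{T>0:J(2h,T)\le L(h)\}=h/g(L(h)/h).$$
Informally, $s(h)$ is the best spacing between rejections where the path has height $h$. A gap of that length hides a better offer with probability about $1/(\lambda h)$, and missing it costs about $\lambda h$.

The series for $I$ gives $c\min\{z,1\}\le g(z)\le z/2$ and $g(\theta z)\le\theta g(z)$, for $z>0$ and $\theta\ge1$. For $h\ge h_*$, $L(h)$ increases and $L(h)/h$ decreases. Therefore
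$$\theta s(h)\le s(\theta h)\le\theta^2s(h),\qquad c\min\{h,L(h)\}\le\frac{h^2}{s(h)}\le\tfrac12\min\{h,L(h)\}.\tag{3}$$
Let $\ell=\ln(\sqrt N\min\{1,\lambda\})$, which tends to infinity. Using $g\le\frac12$, and integrating over $h\le\sqrt N$ and over $[\sqrt N,2\sqrt N]$, we get
$$\Phi\le C\sqrt N,\qquad\Phi\ge c\ell^2,\qquad\Phi\ge c\min\{\sqrt N,\ \ln(\lambda\sqrt N)\}.\tag{4}$$

Consider an interval of positions with maximum height $h$. Call it *steep* if $h\ge h_*$, its length is at most $2s(h)$, and its minimum height is at most $(1-\varepsilon)h$. Let $\omega_j$ be the reciprocal length of the shortest steep interval containing $[j,j+1]$, or $0$ if there is none. Sums over $j$ run over $0\le j<M$.

**Lemma 5.2.** *(a) $\sum_jE\big[\mathbb 1\{h_j\ge h_*\}/s(h_j)\big]=(1+O(\varepsilon))\Phi$. (b) $\sum_jE\omega_j=O(1)$.*

*Proof.* (a) By Lemma 2.2(a) and (3), the sum is
$$(1+O(\varepsilon))\sum_{h\ge h_*}4e^{-h^2/N}g(L(h)/h)+O(1).$$
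The summand is bounded and decreasing, so replacing the sum by an integral costs $O(1)$. The part of $\Phi$ below $h_*$ is at most $2B$ if $\lambda\ge1$, and at most $\ln^2B$ otherwise. Finally, $\Phi\to\infty$ by (4).

(b) Suppose $[j,j+1]$ lies in a steep interval with length in $(u/2,u]$ and maximum height in $[h,2h)$, where $u$ is a power of two and $h=2^ih_*$. Then $u\le16s(h)$, $h_j\le2h$ and $\mathrm{osc}_j(u)\ge\varepsilon h/2$. By Lemma 2.2(b),
$$\sum_jE\omega_j\le C\sum_{i\ge0}\ \sum_{u\le16s(h)}\frac{h^2}{u}e^{-c\varepsilon^2h^2/u}.$$
This is $O(1)$, because $h^2/s(h)\ge ci$ by (3). □

We first prove the lower bound. The key point is that acceptances can only make a hidden dip more likely.

**Lemma 5.3.** *Every policy has expected regret at least $(1-O(\varepsilon))\Phi$.*

*Proof.* Let $Q$ count rejections. Let $m$ be the minimum of $0$ and all accepted levels, and put $\Delta=m-\mu$. Every step has regret at least $\Delta/N$, and a rejection has at least $1-1/N$ more. So the total regret is at least
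$$(1-1/N)Q+\lambda\Delta.\tag{5}$$

Put $a_i=(1+\varepsilon)^ih_*$ and $T_i=\lceil(1+\varepsilon)s((1+6\varepsilon)a_i)\rceil$. By (3), $T_i=(1+O(\varepsilon))s(a_i)$ and $T_i\le2s(a_i)$. A position $j$ is in *band* $i$ if $a_i\le h_j<a_{i+1}$. It then has *weight* $1/T_i$ and *window* $[j,j+T_i]$.

Call $j$ *regular* if its window lies in $[0,M]$ and is not steep. All heights in a regular window lie in $[(1-\varepsilon)a_i,(1+3\varepsilon)a_i]$, and they differ by at most $2\varepsilon a_i$.

Positions with steep windows have total weight at most $\sum_j\omega_j$. Positions whose windows leave $[0,M]$ have expected weight at most $\sum_iP(a_i-1\le-\mu<a_{i+1})\le2$. By Lemma 5.2, the regular positions have expected weight at least $(1-O(\varepsilon))\Phi$.

If regular windows share a position, their values of $a_i$ agree up to a factor $1+O(\varepsilon)$, and so do their lengths. Their total weight is thus at most $1+O(\varepsilon)$. Hence regular positions with a rejection inside their window have weight at most $(1+O(\varepsilon))Q$. Call the other regular positions *exposed*.

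Fix $i$ and $j$, and write $a=a_i$, $T=T_i$. Condition on the entire transcript and on $W$ outside $(j,j+T)$. Let $\mu'$ be the minimum of that outside part. Let $E_{ij}$ be the event that:

- no rejected offer has its position in $(j,j+T)$;
- $W_j$ and $W_{j+T}$ are at most $\mu'+(1+3\varepsilon)a$ and differ by at most $2\varepsilon a$;
- $m\ge\mu'$.

This event is determined by the conditioning, and it holds whenever $j$ is exposed in band $i$.

On $E_{ij}$, the inside part is a bridge conditioned only to lie at or below the accepted offers. That condition is decreasing, as is the event of reaching depth $\lceil(1+4\varepsilon)a\rceil$ below the lower endpoint. By FKG, Lemma 2.1 and (1), this dip has conditional probability at least
$$e^{-J(2(1+6\varepsilon)a,\,T+1)}\ge e^{-L((1+6\varepsilon)a)/(1+\varepsilon)}\ge\tfrac12(\lambda a)^{-1/(1+\varepsilon)}.$$
When the dip occurs, $\Delta\ge\varepsilon a$ and every minimizer of $W$ lies in $(j,j+T)$. For a given path this can happen for at most $T$ values of $j$. Summing over $j$ and using Markov's inequality,
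$$\frac1{T_i}\sum_jP(E_{ij})\le2(\lambda a_i)^{1/(1+\varepsilon)}P(\Delta\ge\varepsilon a_i)\le\frac2\varepsilon(\lambda a_i)^{-\varepsilon/(1+\varepsilon)}\,\lambda E\Delta.$$
The right side is geometric in $i$, and $\lambda a_0\ge B$. For large $B$, the expected exposed weight is therefore at most $\lambda E\Delta$. We obtain
$$(1-O(\varepsilon))\Phi\le(1+O(\varepsilon))EQ+\lambda E\Delta,$$
and (5) completes the proof. □

For the upper bound, suppose for now that the principal can *evaluate* $W_j$ directly. The following rough search has a parameter $\Lambda\ge2$.

Let $u$ run down the powers of two, from the least one that is at least $M$ to the largest one that is at most $\max\{1,1/(\lambda^2\Lambda)\}$. There are $r\le C(\ell+\ln\Lambda)$ scales. The blocks at scale $u$ are the nonempty sets $[iu,(i+1)u)\cap[0,M)$. At each scale, evaluate the left endpoints of the surviving blocks. Discard a block if its value exceeds the lowest value seen by more than $\sqrt{\Lambda u}$, and pass the children of the others to the next scale.

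**Lemma 5.4.** *There is an event $\mathcal A$ with $P(\mathcal A^c)\le Cre^{-c\Lambda}$ on which the rough search finds a value at most $\mu+1/\lambda$. Its number of evaluations $Q$ satisfies $\|Q\mathbb 1_{\mathcal A}\|_2\le C\Lambda r$, and always $Q\le C\Lambda e^{2\ell}$. If $\Lambda\ge2M$, then $\mathcal A$ is certain.*

*Proof.* Let $\mathcal A$ say that, at each scale, the block containing the first minimizer has a left endpoint of height at most $w=\sqrt{\Lambda u}$. This is automatic if $\Lambda\ge2M$.

Failure at scale $u$ gives a multiple $j$ of $u$ with $\mathrm{osc}_j(u)\ge h_j>w$. Summing Lemma 2.2(b) over these $j$ and over dyadic ranges of $h_j$ bounds its probability by $Ce^{-c\Lambda}$.

On $\mathcal A$ the minimizer's block always survives. At the last scale either $u=1$ or $w\le1/\lambda$, which gives the accuracy. Every surviving block has a left endpoint of height at most $2w$. By Lemma 2.2(b,c), the number of multiples of $u$ with such a height has second moment at most $C\Lambda^2$. Summing the $L^2$ norms over scales gives $C\Lambda r$. The deterministic bound counts all blocks. □

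Define $\sigma(h)=\lfloor(1-\varepsilon)s(h)\rfloor$ for $h\ge h_*$, and $\sigma(h)=\sigma_0:=\max\{1,\lfloor\varepsilon^2/\lambda^2\rfloor\}$ for $h<h_*$. By (3), $\sigma$ is nondecreasing. A *gap* is an interval between consecutive known positions of $W$. The policy is given in Algorithm 1.

**Algorithm 1** LocateAndSweep

1. Evaluate the multiples of $\lceil N/\sqrt\Phi\rceil$ from left to right. Call them *anchors*.
2. Run the rough search with $\Lambda=C_1\ln\Phi$. Let $m$ be the lowest value seen. Call a gap $[a,b]$ *safe* if $b-a\le\sigma(\min\{W_a,W_b\}-m)$.
3. While there is an unsafe gap, take the leftmost one $[a,b]$ and put $t=\sigma((1-2\varepsilon)(W_a-m))$. If $a+t<b$, evaluate $a+t$ and call $[a,a+t]$ a *stride*. Otherwise evaluate $\lfloor(a+b)/2\rfloor$ and call this a *repair*.
4. If Steps 1–3 reach $\Phi^{10}$ evaluations, abort them and run a new rough search with $\Lambda=\Phi^3$.
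5. Offer the lowest evaluated point for the rest of the horizon.

The policy stops if the horizon ends earlier, which can only reduce its regret.

**Lemma 5.5.** *For a large constant $C_1$, Algorithm 1 can be implemented by offers with expected regret at most $(1+O(\varepsilon))\Phi$.*

*Proof.* Let $Q$ be the total number of evaluations, and let $\Delta$ be the height of the final offer.

*Number of evaluations.* Choose $C_1$ so that the event $\mathcal A$ of Step 2 fails with probability at most $\Phi^{-11}$. By (4), Steps 1 and 2 contribute $o(\Phi)$ in expectation on $\mathcal A$. On that event, $0\le m-\mu\le\varepsilon h_*$.

An unsafe stride is repaired immediately. So the number of evaluations in Step 3 is at most the number of safe strides plus twice the number of repairs.

At a repair, $\sigma(\min\{W_a,W_b\}-m)<b-a\le t$. Monotonicity of $\sigma$ forces $h_a\ge h_*$ and $W_b-m<(1-2\varepsilon)(W_a-m)$. On $\mathcal A$ this gives $h_b\le(1-\varepsilon)h_a$, so the gap is steep. Successive repaired gaps containing $[j,j+1]$ shrink by a factor of at least $3/2$. Their reciprocal lengths therefore sum to at most $3\omega_j$, and there are at most $3\sum_j\omega_j$ repairs.

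Safe strides have disjoint interiors. We divide them into three kinds.

- At most $\sum_j\omega_j$ are steep.
- At most $\#\{j:h_j\le4h_*\}/\sigma_0$ have maximum height at most $4h_*$. This bound has expectation at most $Ch_*^2/\sigma_0=O(1)$.
- Any other safe stride has maximum height $h>4h_*$ and all heights above $(1-\varepsilon)h$. Its length is at least $\sigma((1-4\varepsilon)h)\ge(1-O(\varepsilon))s(h)$. So it contributes at least $1-O(\varepsilon)$ to $\sum_j\mathbb 1\{h_j\ge h_*\}/s(h_j)$.

By Lemma 5.2, Steps 1–3 use at most $(1+O(\varepsilon))\Phi$ evaluations in expectation. Here the cap makes the contribution of $\mathcal A^c$ negligible. By Markov's inequality, an abort has probability at most $C\Phi^{-9}$. The number of evaluations in the search of Step 4 has $L^2$ norm at most $C\Phi^4$, by Lemma 5.4 and (4). Cauchy–Schwarz gives
$$EQ\le(1+O(\varepsilon))\Phi,\qquad\|Q\|_2\le C\Phi^{10}.\tag{6}$$

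*Regret of the final offer.* This is at most $\lambda\Delta$. Suppose Step 3 finishes. Given the evaluations, each gap is a bridge, and $\Delta$ is at most the sum of their depths below the lowest evaluated value.

Consider a gap of length $T$ whose lower endpoint is $h\ge h_*$ above $m$. Then $T+1\le(1-\varepsilon/2)s(h)$, so $J(2h,T+1)\ge(1+\varepsilon/2)L(h)$ by (1). By Lemma 2.1 and (1), its expected depth below $m$ is at most
$$\sum_{d\ge0}e^{-(1+\varepsilon/2)L(h)(1+2d/h)}\le h(\lambda h)^{-1-\varepsilon/2}\le\varepsilon/\lambda.$$
Any other gap has $T\le\sigma_0$. Its expected depth below its own lower endpoint is $0$ if $T=1$, and at most $C\sqrt T\le C\varepsilon/\lambda$ otherwise. Finished runs thus contribute $O(\varepsilon)(EQ+1)$ to $\lambda E\Delta$.

After an abort, $\lambda\Delta\le1$ unless the last search fails. If $\Phi^3\ge2M$ it cannot fail. Otherwise (4) gives $\ln(\lambda\sqrt N)\le C\Phi$, and failure contributes at most $\lambda\|R\|_2(Cre^{-c\Phi^3})^{1/2}=o(1)$. Hence $\lambda E\Delta=O(\varepsilon)\Phi$.

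*Regret of an evaluation.* Let $d=\sqrt N\,\Phi^{-1/8}$, and let $y_0$ be the value at the preceding anchor. Test the levels $y_0+d,y_0+2d,\dots$ until one is accepted. Then descend through the possible values of $W_j$ until one is rejected. This reveals exactly $W_j$. Its regret is always at most
$$Z=2(1+R/d)+(R+d+1)^2/N,$$
and $\|Z\|_4\le C\Phi^{1/8}$.

By (2), outside an event of probability at most $Ce^{-c\Phi^{1/8}}$, every $W_j$ is within $d$ of its preceding anchor and $R\le\sqrt N\,\Phi^{1/16}$. Each evaluation then uses at most one rejection and $d+1$ acceptances. Its regret is at most $1+R/N+(d+1)(R+d)/N=1+o(1)$. The exceptional event contributes $o(1)$ by Hölder's inequality and (6). So the evaluations have expected regret at most $(1+O(\varepsilon))\Phi$. □

Letting $\varepsilon\to0$ in Lemmas 5.3 and 5.5 proves Theorem 5.1.

## 6 IDPs with Concave or Convex Costs

We now take $H=\infty$, and let constants depend on $\eta$. Say that $(n',k')$ *dominates* $(n,k)$ if $n'\ge n$ and $k'\ge k$. Every offer dominated by a rejected offer is also rejected. Each rejection has regret $2-v\ge1-c_1=1-o(1)$.

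**Lemma 6.1.** *Fix $N$ and take $H$ sufficiently large. For every $\tau$, an optimal policy's rejected offers dominate all offers $(n,k)$ with $c_n+k/N<v$.*

*Proof.* Suppose $(n,k)$ is not dominated. Replace $\tau_i$ by $\min\{\tau_i,k\}$ for all $i\ge n$. The transcript is unchanged, but the best cost is now strictly lower. The regret on this instance grows linearly in $H$. There are finitely many instances, each of positive probability, so this contradicts $\rho_\eta(N,\infty)<\infty$. □

**Theorem 6.2.** *For fixed $0<\eta<1$, $\ \rho_\eta(N,\infty)\sim\ln N/\ln(1/\eta)$.*

*Proof.* Let $b_j=\min\{j,M-j\}$ and $\Xi=1+\max_j(|W_j|-b_j^{2/3})$. By (2) and a union bound, every moment of $\Xi$ is bounded uniformly in $N$. An offer is rejected if $y\le-b_j^{2/3}-\Xi$, and accepted if $y\ge b_j^{2/3}+\Xi$. In particular, $\tau_N\le C\Xi$. For fixed $q>1$ and all $z\in(0,1)$,
$$Nz(1-z)\ge C_q\Xi\quad\Longrightarrow\quad(\lceil Nz^q\rceil,\lceil N(1-z)\rceil)\text{ is rejected}.\tag{7}$$
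Indeed, this offer has $y\le1-cNz(1-z)$ and $b_j\le1+CNz(1-z)$.

For the upper bound, fix $\eta<\alpha<\beta<1$. Put $x_i=N^{-\beta^i}$ and $z_i=x_i^\alpha$. First find $\tau_N$ by trying $k=1,2,\dots$, with expected regret $O(1)$. Call an offer a *candidate* if it costs no more than $(N,\tau_N)$. Next make the offers
$$o_i=(\lceil Nx_{i+1}\rceil,\lceil N(1-z_i)\rceil),\qquad0\le i<i_*:=\Big\lceil\frac{\ln(N\ln N)}{\ln(1/\beta)}\Big\rceil.$$
Finally try every candidate not dominated by a rejection, and keep the best accepted offer.

A candidate with $x_i\le n/N\le x_{i+1}$ has $k\le N(1-x_i^\eta)+\tau_N$. Also $x_i^\eta-z_i\ge cz_i(1-z_i)$. So if $Nz_i(1-z_i)\ge C\Xi$, then $o_i$ dominates that candidate, and $o_i$ is rejected by (7).

We have $Nz_i\ge N^{1-\alpha}$ and $N(1-x_{i_*})\le1$. Hence either $N^{1-\alpha}\le C\Xi$, or every remaining candidate has $N-n\le C\Xi$ and $k\le C\Xi$. In both cases at most $C\Xi^{2/(1-\alpha)}$ candidates remain, which is $O(1)$ in expectation.

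Since $c_n\ge n/N$, we have $E(2-v)\le1+E|\mu|/N=1+o(1)$. The expected regret is thus at most $(1+o(1))i_*$. Now let $\beta\downarrow\eta$.

For the lower bound, work on the event $\Xi\le\ln N$, which has probability $1-o(1)$. Suppose an accepted offer $(n,k)$ costs at most $1$. Applying (7) with $z=c_n$ and $q=1/\eta$ gives $Nz(1-z)\le C\ln N$. Since $Nz\ge N^{1-\eta}$, it follows that $v\ge1-C\ln N/N$.

Now fix $0<\alpha<\beta<\eta$. Take integers $u_i$ running from $\lceil\ln^2N\rceil$ up to $N/2$, with $u_{i+1}=\lceil u_i/\alpha\rceil$. The offer $(N-u_i,\lfloor\beta u_i\rfloor)$ costs at most $1-(\eta-\beta)u_i/N<v$.

A rejection dominating two of these offers would dominate some $(N-u_i,\lfloor\beta u_{i+1}\rfloor)$. But that offer is accepted, since it has $y\ge(\beta/\alpha-1)u_i-2$ and $b_j\le Cu_i$. By Lemma 6.1, there are at least $(1-o(1))\ln N/\ln(1/\alpha)$ rejections. Let $\alpha\uparrow\eta$. □

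**Theorem 6.3.** *For fixed $\eta>1$, $\ \rho_\eta(N,\infty)=\Theta(N^{1/3})$.*

*Proof.* Put $\kappa=N^{1/3}$, $F(n)=Nc_n+\tau_n$ and $\xi(n)=F(n)-\min F$. The function $f(x)=x^\eta-x$ has a minimizer $x_*\in(0,1)$. On $[0,1]$, $f(x)-f(x_*)$ is of order $(x-x_*)^2$, and $|f'(x)|\le C|x-x_*|$. Let $n_*=\lfloor Nx_*\rfloor$ and write $u=|n-n_*|$.

The differences $G_n=\tau_{n-1}-\tau_n$, for $1\le n\le N+1$, are independent geometric variables on $\{0,1,\dots\}$ with mean $1$, conditioned to sum to $N-1$. By the local limit theorem, for fixed $\theta<1$ the law of any $\theta N$ of them is at most a constant times the unconditioned law. Moreover,
$$F(n)-F(n-1)=N\big[f(\tfrac nN)-f(\tfrac{n-1}N)\big]+(1-G_n).\tag{8}$$

*Lower bound.* Apply Kolmogorov's maximal inequality on each side of $n_*$, over the ranges $u\le2^i\kappa^2$. With probability at least $3/4$, the random part of $F(n)-F(n_*)$ is at most $C\kappa(1+u/\kappa^2)$ in absolute value for all $n$. The deterministic part is of order $\kappa(u/\kappa^2)^2$, up to $O(1)$. So with probability at least $1/2$, every $n$ with $u\le\kappa^2$ has $\xi(n)\le C\kappa$ and $\tau_n\ge cN$.

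For these $n$, let $k(n)\ge1$ be the largest integer with $Nc_n+k(n)<\min F$. If one rejection dominates $(n,k(n))$ and $(n',k(n'))$, where $n<n'$, then $\tau_{n'}>k(n)$. This gives
$$\xi(n')>N(c_{n'}-c_n)-1\ge(n'-n)/2-1,$$
so $n'-n\le C\kappa$. Lemma 6.1 now requires at least $c\kappa$ rejections.

*Nearly optimal actions are rare.* Let $w\ge1$. Comparing $F(n)$ with $F(n_*)$ and using Bernstein's inequality gives
$$P(\xi(n)\le w)\le Ce^{-c(u/\kappa^2)^3}\qquad\text{if }u^2\ge CNw.\tag{9}$$
For $u\le N^{3/4}$, put $d=C'(1/\kappa+u/N)$ with $C'$ large. We claim that
$$P(\xi(n)\le w)\le C(wd)^2.\tag{10}$$

We may assume $w<1/d$. For $\lceil d^{-2}\rceil$ steps on either side of $n$, the drift in (8) is at most $d$ in absolute value. The two sides are independent under the unconditioned law. It therefore suffices to show that a walk $X$ started at $w$, with steps $d+(1-G)$ or with steps $d-(1-G)$, stays nonnegative for that long with probability at most $Cwd$.

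Stop $X$ when it leaves $[0,1/d]$. For small $d$, a step $\zeta$ satisfies $Ee^{-4d\zeta}=1+12d^2+O(d^3)$. The process $1-e^{-4dX}$ thus starts below $4dw$ and has drift at most $-e^{-4}d^2$ until it stops. At an upper exit it is at least $1-e^{-4}$. At a lower exit its conditional mean is at least $-Cd$, because the undershoot is stochastically at most $1+G$. Optional stopping gives
$$P(\text{upper exit})+d^2E[\text{exit time}]\le Cwd,$$
and Markov's inequality proves (10).

Take the geometric mean of (10) and (9) with weights $3/4$ and $1/4$, using (10) alone for $u\le C\kappa^2$ and (9) alone for $u>N^{3/4}$. This yields
$$P(\xi(n)\le w)\le C(w/\kappa)^{3/2}e^{-cu/\kappa^2}\qquad\text{for }1\le w\le\eta\kappa.\tag{11}$$

*Upper bound.* Find $\tau_N$ by binary search. Maintain a partition of the actions into dyadic blocks $(a,b]$, truncated at $N$, with $\tau_a$ and $\tau_b$ known. Every accepted offer in a block costs at least $c_{a+1}+\tau_b/N$. Repeatedly split the block for which this bound is least, learning the threshold at the split. When that block is a singleton, its action is optimal.

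A block of dyadic size $t$ is split only if its bound is at most $v$, which implies $\xi(b)\le\eta t$. By (11) and (9), the expected number of such blocks is at most $C\sqrt{\kappa t}$ for $t\le\kappa$, and at most $C\sqrt{N/t}$ for $t>\kappa$. These bounds sum to $O(\kappa)$.

For $t>\sqrt N$, learn the new threshold by binary search. These splits have total expected regret $O(N^{1/4}\ln N)$. For $t\le\sqrt N$, descend from $\tau_a$. This takes at most one rejection and $\tau_a-\tau_b+1$ acceptances, each acceptance having regret at most $(\eta t+\tau_a-\tau_b)/N$. Except with probability $e^{-c\sqrt N}$, all these blocks have $\tau_a-\tau_b\le3\sqrt N$, so each split has regret $O(1)$. The total regret is always $O(N^2)$, so the exception is negligible. □

## 7 Comparison with Sequential Policies

A SEQ-MDP policy [9] may make an offer for action $n$ only once $\tau_1,\dots,\tau_{n-1}$ are known.

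**Theorem 7.1.** *For every fixed $\eta>0$, the best SEQ-MDP policy has expected regret $\Theta(N)$ at $H=\infty$. For $\eta=1$, large $N$ and any $H$, its expected regret is at least $c\min\{N,H/\sqrt N\}$.*

*Proof.* For the upper bound, follow the walk of Lemma 4.1, as in [9, Theorem 6.2]. This learns all thresholds with $O(N)$ offers.

Offers for earlier actions never rule out $\tau_i=1$. So if $\tau_i>1$, a sequential policy must suffer a rejection at action $i$ before moving past it.

For some $a>0$, with probability bounded away from zero, every optimal action has index above $aN$. This follows from the proof of Theorem 6.2 when $\eta<1$, from (9) when $\eta>1$, and from convergence of $W/\sqrt M$ to a Brownian bridge when $\eta=1$. On this event $\tau_i>1$ for all $i\le aN$, since otherwise action $i$ would beat all later ones. The policy must suffer $\lfloor aN\rfloor$ rejections or remain suboptimal forever.

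When $\eta=1$, the same convergence shows that, with probability bounded away from zero, every accepted offer with $n\le N/4$ costs at least $v+N^{-1/2}$. The policy then suffers $\lfloor N/4\rfloor$ rejections or has regret at least $H/\sqrt N$. □

For example, at $\eta=1$ and $H=N^{3/2}$ the optimal regret is asymptotic to $\frac34\ln^2N$, while the SEQ-MDP has regret $\Theta(N)$. So the additive guarantee of [9] is tight in order on that paper's own test distribution. The ratio of total costs, which is plotted there, does not reveal this, because both totals are dominated by the unavoidable cost $H\,Ev$.

## 8 Discussion and Extensions

**Discounting:** Theorem 5.1 also holds for an infinite horizon with discount factor $1-1/H$. The upper bound is unchanged. For the lower bound, keep only the first $\lfloor\varepsilon H\rfloor$ steps, whose weights are at least $1-\varepsilon$. Replacing $H$ by $\varepsilon H$ changes $L(h)$ by a relative amount at most $\ln(1/\varepsilon)/\ln B$ for $h\ge h_*$. Since $B$ is arbitrary, it changes $\Phi$ by $o(\Phi)$.

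**Other directions:** We have not determined the leading constant for $\eta>1$, the dependence on the horizon for $\eta\ne1$, or the behavior when $K\ne N$.

## 9 Conclusion

On random IDPs, hidden preferences cost the principal far less than one rejection per action. The long-run loss is logarithmic for concave costs, asymptotic to $\sqrt{\pi N}$ for linear costs, and of order $N^{1/3}$ for convex costs. For linear costs, a single integral gives the loss at every horizon $H\gg\sqrt N$. To attain these long-run rates, a policy must be free to skip most actions without learning their thresholds.
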